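\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Softmax}{\mathrm{Softmax}}

\title{A Short Proof of the Universality of Transformers\\ for Contextual Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer turns two texts into a probabilistic relation between their tokens. Fraiman (2026) showed that Transformers uniformly approximate every continuous rule of this kind: couplings when the last normalization is Sinkhorn's, and conditional distributions when it is the softmax. We give one short proof of both theorems, under the original hypotheses. An explicit finite sum, built from strictly positive partitions of unity, approximates the target by a positive density that has the required marginals and is continuous in the texts. This formula replaces the regularization, $\Gamma$-convergence and continuous selection arguments of the original proof. Besides basic facts on weak convergence, we use only Pinsker's inequality, the Stone--Weierstrass theorem and the density of networks with one hidden layer. No stability theorem for optimal transport and no universality theorem for Transformers is assumed.
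\end{abstract}

\section{Introduction}

An attention matrix records how strongly each token of one text is related to each token of another. To ask which such relations a Transformer can express, for all text lengths at once, \citet{fraiman} represents the texts by probability measures $\mu,\nu$ and the relation by a measure $\pi_{\mu,\nu}$ on pairs of tokens. The two main theorems of that paper say that any continuous assignment $(\mu,\nu)\mapsto\pi_{\mu,\nu}$ with the appropriate marginals and support is a uniform limit of Transformer blocks.

The output of a block has a positive density with respect to $\mu\otimes\nu$, whereas the target may be singular. The main difficulty is to approximate the target by such a density while keeping the marginals \emph{and} the continuous dependence on $(\mu,\nu)$. The original proof builds a density for each pair separately and then recovers continuity from a selection theorem. For couplings, checking the hypotheses of that theorem takes a $\Gamma$-convergence argument and the stability theory of Schr\"odinger potentials. The conditional case is developed separately.

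We write the density down instead. Draw a pair of tokens from $\pi_{\mu,\nu}$ and give each token a random label, from a fixed finite set, that indicates roughly where it lies. Then discard the tokens and draw new ones from $\mu$ and $\nu$, conditioned on those labels. This resampling leaves $\mu$ and $\nu$ invariant. If every label has positive probability at every point, all denominators stay away from zero, so the resulting density is positive and continuous in all its arguments. The same formula serves for couplings and for conditional distributions.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:framework} fixes the definitions. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:sketch} outlines the argument and compares it with the original. The complete proof is in Appendices~\ref{app:density}--\ref{app:main}.

\section{Related Work}

\paragraph{Expressivity and universality of attention.}
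The theorems proved here are due to \citet{fraiman}, whose proof is the only earlier one we know. We keep its outer plan, which is to find a positive continuous density, take its logarithm, and separate queries from keys by Stone--Weierstrass. That proof obtains its encoders from the universality theorem of \citet{furuya24}. We use mean pooling instead. This is a known device \citep{zaheer}, proved universal on spaces of measures through Stone--Weierstrass by \citet{pevny} and implemented with attention by \citet{alberti}. \citet{furuya26} also realize a Stone--Weierstrass polynomial with one attention block, in the causal setting. Lemma~\ref{lem:encoder} adapts these ideas. \citet{fnc} approximate measure-valued maps by pushforwards. They discretize the target with a partition of unity and put the weights on point masses, as their problem has no marginal constraints.

\paragraph{Optimal transport and approximation of couplings.}
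Sinkhorn normalization in attention is studied by \citet{sander}. Replacing a plan by a product measure on each small cell is the block approximation of \citet[Definition~2.9]{carlier}, also used in \citet[Lemma~C.1]{fraiman}. Smooth relatives include the mollifiers of \citet[Appendix~C]{lott} and the factored couplings of \citet{forrow}. Our formula belongs to this family. What we add is to deform the partitions into strictly positive ones, and to observe that the resulting measure is jointly continuous in the deformation parameter and the texts, even where a cell loses all its mass. The entropy comparison in Lemma~\ref{lem:norm} is standard. It is a perturbed form of \citet[Lemma~C.2]{fraiman}, and sharper estimates are given by \citet[Proposition~3.12]{eckstein} for Sinkhorn and \citet[Lemma~D.3]{fraiman} for softmax.

\section{Problem Statement}\label{sec:problem}

A Contextual Transformer Block passes each of two texts through its own encoder. One encoder produces queries and the other produces keys. Their inner products are normalized either row by row, giving a conditional distribution, or in both variables, giving a coupling. The question is the following.

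\begin{center}
\emph{Given a continuous rule for relating two texts, is there one block\\ that approximates it on all pairs of texts?}
\end{center}

\section{Measure-Theoretic Framework}\label{sec:framework}

We use the model of \citet{fraiman}. Let $X\subset\R^d$ and $Y\subset\R^{d'}$ be nonempty compact sets. We give $X\times Y$ the metric $|x-x'|+|y-y'|$ and call its diameter $D$. A text is a Borel probability measure, so pairs of texts range over
\[
\Omega=\cP(X)\times\cP(Y).
\]
We write $\mu(g)=\int g\,d\mu$, and $g\cdot\mu$ for the measure with density $g$ with respect to $\mu$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. For $1\le p<\infty$, the Wasserstein distance is given by $W_p(\gamma,\rho)^p=\inf_{\lambda\in\Pi(\gamma,\rho)}\int\operatorname{dist}^p d\lambda$. On a compact metric space, the probability measures form a compact set for the weak topology, and each $W_p$ metrizes this topology \citep[Chapter~6]{villani}. The map $(\mu,\nu)\mapsto\mu\otimes\nu$ is weakly continuous.

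Let $\KL(\gamma\|\rho)=\int\log\frac{d\gamma}{d\rho}\,d\gamma$ if $\gamma\ll\rho$, and $+\infty$ otherwise. For $\gamma,\rho\in\cP(X\times Y)$,
\begin{equation}\label{eq:pinsker}
W_p(\gamma,\rho)^p\le D^p\sup_A|\gamma(A)-\rho(A)|\le D^p\sqrt{\KL(\gamma\|\rho)/2}.
\end{equation}
The first inequality comes from leaving the common mass in place. The second is Pinsker's \citep[Lemma~2.5]{tsybakov}.

\subsection{Transformer Encoders}

An attention layer sends a token $x$ in the context $\mu$ to
\[
\Gamma(\mu,x)=x+\sum_{h=1}^H W^h\,
\frac{\int e^{\langle W_Q^hx,\,W_K^hz\rangle/\sqrt{k_h}}\;W_V^hz\;\mu(dz)}
{\int e^{\langle W_Q^hx,\,W_K^hz\rangle/\sqrt{k_h}}\;\mu(dz)} .
\]
An \emph{encoder} with $L$ layers is a composition $M_L\diamond\Gamma_L\diamond\cdots\diamond M_1\diamond\Gamma_1$. Each $M_\ell\colon\R^{d_\ell}\to\R^{d_{\ell+1}}$ is a multilayer perceptron (MLP) applied token by token, and the context is carried along with the tokens:
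\[
(B\diamond A)(\mu,x)=B\big(A(\mu,\cdot)_\#\mu,\;A(\mu,x)\big).
\]
The activation $\sigma$ is any fixed continuous function that is not a polynomial, such as ReLU. We only need MLPs with one hidden layer, $z\mapsto A\sigma(Bz+b)+a$. By the classical theorem of \citet{leshno}, these are uniformly dense in $C(Z,\R^k)$ for every compact $Z\subset\R^r$.

\subsection{Contextual Relations}

Let $\Pi_1(\mu,\nu)$ be the set of probability measures on $X\times Y$ that have first marginal $\mu$ and are concentrated on $X\times\supp\nu$. It contains $\Pi(\mu,\nu)$. For a Markov kernel $\kappa$ from $X$ to $Y$, we write $\mu\otimes\kappa$ for the measure $\mu(dx)\kappa(dy|x)$.

\begin{definition}[Coupling system]
A coupling system is a continuous map $F\colon\Omega\to\cP(X\times Y)$ with $F(\mu,\nu)\in\Pi(\mu,\nu)$ for all $(\mu,\nu)$.
\end{definition}

\begin{definition}[Conditional system]
A conditional system assigns to each $(\mu,\nu)\in\Omega$ a Markov kernel $F(\nu|\mu)$, in such a way that $\mu\otimes F(\nu|\mu)$ lies in $\Pi_1(\mu,\nu)$ and is continuous in $(\mu,\nu)$.
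\end{definition}

\subsection{Normalization Layer}

An affinity $\alpha\in C(X\times Y)$ has two normalizations, the softmax kernel and the Sinkhorn plan:
\[
\Softmax_\nu(\alpha)(dy|x)=\frac{e^{\alpha(x,y)}\,\nu(dy)}{\int e^{\alpha(x,y')}\,\nu(dy')},
\qquad
S_\alpha(\mu,\nu)=\operatorname*{arg\,min}_{\gamma\in\Pi(\mu,\nu)}\big\{\KL(\gamma\|\mu\otimes\nu)-\gamma(\alpha)\big\}.
\]
The minimizer exists and is unique, by compactness of $\Pi(\mu,\nu)$ and by lower semicontinuity and strict convexity of the entropy.

\subsection{Contextual Transformer Block}

Two encoders $Q,K$ with values in a common space $\R^k$ define the affinity
\[
\alpha_{\mu,\nu}(x,y)=\langle Q(\mu,x),K(\nu,y)\rangle .
\]
The associated \emph{Coupling} and \emph{Conditional Transformer Blocks} are, respectively,
\[
\cT(\mu,\nu)=S_{\alpha_{\mu,\nu}}(\mu,\nu)
\qquad\text{and}\qquad
\cT(\nu|\mu)=\Softmax_\nu(\alpha_{\mu,\nu}).
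\]
As in the proofs of \citet{fraiman}, the size of the encoders, including $k$, may depend on the target and the accuracy.

\section{Main Theorems}\label{sec:main}

The following are Theorems~5.1 and~5.2 of \citet{fraiman}. Fix $1\le p<\infty$ and $\varepsilon>0$.

\begin{theorem}[Coupling systems]\label{thm:coupling}
Every coupling system $F$ admits a Coupling Transformer Block $\cT$ with
\[
\sup_{(\mu,\nu)\in\Omega}W_p\big(\cT(\mu,\nu),\,F(\mu,\nu)\big)<\varepsilon .
\]
\end{theorem}

\begin{theorem}[Conditional systems]\label{thm:conditional}
Every conditional system $F$ admits a Conditional Transformer Block $\cT$ with
\[
\sup_{(\mu,\nu)\in\Omega}W_p\big(\mu\otimes\cT(\nu|\mu),\,\mu\otimes F(\nu|\mu)\big)<\varepsilon .
\]
\end{theorem}

The proof gives two further facts. Each encoder needs only one nontrivial attention layer, with a single head and uniform weights. Also, for a coupling system, the same pair of encoders achieves the accuracy under both normalizations.

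\section{Proof Sketch and Results Overview}\label{sec:sketch}

\begin{proof}[Proof sketch]
In both theorems the target is a continuous family $\pi=\pi_{\mu,\nu}\in\Pi_1(\mu,\nu)$.

\emph{First}, for strictly positive continuous partitions of unity $(\varphi_i)$ on $X$ and $(\psi_j)$ on $Y$, put
\[
f_{\mu,\nu}(x,y)=\sum_{i,j}\pi(\varphi_i\psi_j)\,\frac{\varphi_i(x)}{\mu(\varphi_i)}\,\frac{\psi_j(y)}{\nu(\psi_j)} .
\]
Positivity, continuity and the marginals can be read from the formula. If the partitions are close enough to ones with small supports, then $f_{\mu,\nu}\cdot(\mu\otimes\nu)$ is uniformly close to $\pi$ (Lemma~\ref{lem:density}).

\emph{Second}, normalizing an affinity within $\delta$ of $\log f_{\mu,\nu}$ reproduces that measure up to relative entropy $2\delta$ (Lemma~\ref{lem:norm}).

\emph{Finally}, $\log f$ is close to a polynomial in finitely many token features and their means. Uniform attention computes the means, and each monomial splits into a query factor and a key factor (Lemma~\ref{lem:encoder}).
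\end{proof}

These three lemmas take the place of the fourteen auxiliary results C.1--C.7 and D.2--D.8 of \citet{fraiman}. The table shows what becomes of each ingredient.

\begin{center}\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.46\linewidth}p{0.27\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Density for one pair of texts & Block or ball averaging, then regularization, using $\Gamma$-convergence and Schr\"odinger potentials for couplings & One finite sum for both theorems\\[3pt]
Continuity in the texts & Approximate selection \citep{deutsch} and lower hemicontinuity, using stability of potentials \citep{nutz} for couplings & Continuity of the terms of that sum\\[3pt]
Error in the affinity & Stability of entropic plans \citep{eckstein} and a softmax estimate & The definitions and Pinsker's inequality\\[3pt]
Encoders & Stone--Weierstrass and universality of deep Transformers \citep{furuya24} & Stone--Weierstrass, MLPs and one average\\
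\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and Future Work}

Universality for coupling systems and for conditional systems follows from a single explicit density. The only property of the Sinkhorn plan that enters is that it minimizes its defining functional. Like the original, our proof gives no bound on the size of the block. To obtain one, it would be necessary to quantify the choice of $t$ in Lemma~\ref{lem:density} and the approximation of the explicit function $\log f$ in Lemma~\ref{lem:encoder}.

\section*{AI Use Statement}

The argument and the text of this paper were produced by an AI system.

\appendix

\section{Positive Densities}\label{app:density}

\begin{lemma}[Explicit density]\label{lem:density}
Let $(\mu,\nu)\mapsto\pi_{\mu,\nu}\in\Pi_1(\mu,\nu)$ be continuous on $\Omega$, and let $\varepsilon>0$. There is a continuous function $f\colon\Omega\times X\times Y\to(0,\infty)$ such that, for all $(\mu,\nu)\in\Omega$ and with $\rho_{\mu,\nu}=f_{\mu,\nu}\cdot(\mu\otimes\nu)$:
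\begin{enumerate}
\item[(i)] $\int f_{\mu,\nu}(x,y)\,\nu(dy)=1$ for every $x\in X$;
\item[(ii)] $\rho_{\mu,\nu}\in\Pi(\mu,\nu)$ whenever $\pi_{\mu,\nu}\in\Pi(\mu,\nu)$;
\item[(iii)] $W_p(\rho_{\mu,\nu},\pi_{\mu,\nu})\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Fix continuous partitions of unity $(\varphi_i)_{i=1}^m$ on $X$ and $(\psi_j)_{j=1}^n$ on $Y$ whose supports have diameter at most $\varepsilon/4$. For $t\in[0,1]$, the functions
\[
\varphi_i^t=(1-t)\varphi_i+\frac tm,\qquad \psi_j^t=(1-t)\psi_j+\frac tn
\]
are again partitions of unity. Writing $\pi=\pi_{\mu,\nu}$, define
\begin{equation}\label{eq:rho}
\rho^t_{\mu,\nu}=\sum_{i,j}w_{ij}^t\;\frac{\varphi_i^t\cdot\mu}{\mu(\varphi_i^t)}\otimes\frac{\psi_j^t\cdot\nu}{\nu(\psi_j^t)},
\qquad
w_{ij}^t=\int\varphi_i^t(x)\psi_j^t(y)\,d\pi .
\end{equation}
The weights are nonnegative and sum to $1$. Both the weights and the denominators are continuous in $(t,\mu,\nu)$. A nonnegative continuous function with zero integral vanishes on the support of the measure, and $\pi$ is concentrated on $\supp\mu\times\supp\nu$. Therefore
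\begin{equation}\label{eq:vanish}
\mu(\varphi_i^t)\,\nu(\psi_j^t)=0\quad\Longrightarrow\quad w_{ij}^t=0 .
\end{equation}
In this case we read the $(i,j)$ term of \eqref{eq:rho} as zero. The $(i,j)$ term then always has mass $w_{ij}^t$, and $\rho^t_{\mu,\nu}$ is a probability measure.

\medskip\noindent\textbf{Step 2: Accuracy at $t=0$.}
We have $\pi=\sum_{i,j}(\varphi_i\psi_j)\cdot\pi$. The $(i,j)$ term of this sum and that of $\rho^0_{\mu,\nu}$ have the same mass $w_{ij}^0$. Both are concentrated on $\supp\varphi_i\times\supp\psi_j$, which has diameter at most $\varepsilon/2$. Coupling the two sums term by term gives $W_p(\rho^0_{\mu,\nu},\pi)\le\varepsilon/2$.

\medskip\noindent\textbf{Step 3: Passing to $t>0$.}
Each term of \eqref{eq:rho} is weakly continuous in $(t,\mu,\nu)$. Indeed, its integral against $g\in C(X\times Y)$ is
\[
w_{ij}^t\,\frac{(\mu\otimes\nu)(g\,\varphi_i^t\psi_j^t)}{\mu(\varphi_i^t)\,\nu(\psi_j^t)},
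\]
which is continuous wherever the denominator is nonzero. This integral is everywhere bounded in absolute value by $\|g\|_\infty w_{ij}^t$, so by \eqref{eq:vanish} it is also continuous where the denominator vanishes. Hence $(t,\mu,\nu)\mapsto\rho^t_{\mu,\nu}$ is uniformly continuous for $W_p$ on the compact space $[0,1]\times\Omega$. We can thus fix one $t>0$ such that
\[
W_p(\rho^t_{\mu,\nu},\rho^0_{\mu,\nu})\le\varepsilon/2\qquad\text{for all }(\mu,\nu)\in\Omega .
\]
By Step~2, $\rho_{\mu,\nu}:=\rho^t_{\mu,\nu}$ satisfies (iii).

\medskip\noindent\textbf{Step 4: Density and marginals.}
This measure has the density
\[
f_{\mu,\nu}(x,y)=\sum_{i,j}w_{ij}^t\,\frac{\varphi_i^t(x)}{\mu(\varphi_i^t)}\,\frac{\psi_j^t(y)}{\nu(\psi_j^t)} .
\]
Since $\varphi_i^t\ge t/m$ and $\psi_j^t\ge t/n$, it is positive and continuous in $(\mu,\nu,x,y)$. The first marginal of $\pi$ is $\mu$, so $\sum_jw_{ij}^t=\mu(\varphi_i^t)$. It follows that $\int f_{\mu,\nu}(x,y)\,\nu(dy)=\sum_i\varphi_i^t(x)=1$, which is (i). If the second marginal of $\pi$ is $\nu$, the symmetric computation gives $\int f_{\mu,\nu}(x,y)\,\mu(dx)=1$, and (ii) follows.
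\end{proof}

\section{Softmax and Sinkhorn Properties}\label{app:norm}

\begin{lemma}[Normalization]\label{lem:norm}
Fix $(\mu,\nu)\in\Omega$. Let $f\in C(X\times Y)$ be positive with $\int f(x,y)\,\nu(dy)=1$ for all $x$, and put $\rho=f\cdot(\mu\otimes\nu)$. Let $\alpha\in C(X\times Y)$ satisfy $\|\alpha-\log f\|_\infty\le\delta$. Then
\[
W_p(\gamma,\rho)\le D\,\delta^{1/(2p)}
\]
for $\gamma=\mu\otimes\Softmax_\nu(\alpha)$. If $\rho\in\Pi(\mu,\nu)$, the same bound holds for $\gamma=S_\alpha(\mu,\nu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:pinsker}, it suffices to show $\KL(\gamma\|\rho)\le2\delta$.

For the softmax, $e^\alpha\le e^\delta f$ and $\int e^{\alpha(x,y)}\nu(dy)\ge e^{-\delta}$. Hence $d\gamma/d\rho\le e^{2\delta}$, which gives the claim.

For the Sinkhorn plan, $\rho$ is a competitor in the minimization, so
\[
\KL(\gamma\|\mu\otimes\nu)-\gamma(\alpha)\le\KL(\rho\|\mu\otimes\nu)-\rho(\alpha)=\rho(\log f-\alpha)\le\delta .
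\]
Since $\log f$ is bounded, we conclude that
\[
\KL(\gamma\|\rho)=\KL(\gamma\|\mu\otimes\nu)-\gamma(\log f)\le\delta+\gamma(\alpha-\log f)\le2\delta .\qedhere
\]
\end{proof}

\section{Construction of the Encoders}\label{app:encoder}

\begin{lemma}[Density of affinities]\label{lem:encoder}
For every $c\in C(\Omega\times X\times Y)$ and $\delta>0$ there are continuous two-layer encoders $Q,K$ with
\[
\sup_{\mu,\nu,x,y}\big|\langle Q(\mu,x),K(\nu,y)\rangle-c(\mu,\nu,x,y)\big|<\delta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Attention computes means.}
For an MLP $N\colon\R^d\to\R^r$, put $E(\mu,x)=(N(x),\mu(N))\in\R^{2r}$. For every MLP $M$ on $\R^{2r}$, the map $M\circ E$ is an encoder $M\diamond\Gamma_2\diamond M_1\diamond\Gamma_1$. To see this, make $\Gamma_1$ the identity by setting its matrices to zero, and let $M_1(x)=(N(x),0)$. Give $\Gamma_2$ one head, with $W_Q^1=W_K^1=0$, $W^1=I$ and $W_V^1(a,b)=(0,a)$. Its attention weights are uniform, so it adds $(0,\mu(N))$ to each token.

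\medskip\noindent\textbf{Step 2: Stone--Weierstrass.}
On the compact space $\Omega\times X\times Y$, consider the continuous functions
\[
g(x),\qquad\mu(g),\qquad h(y),\qquad\nu(h),
\]
where $g$ and $h$ range over scalar MLPs with one hidden layer. They separate points, because such MLPs are dense in $C(X)$ and in $C(Y)$. By the Stone--Weierstrass theorem, some polynomial $P$ in finitely many of them satisfies $\|P-c\|_\infty<\delta$.

Stack the networks $g$ that occur into one MLP $N$, and the networks $h$ into one MLP $N'$. Let $E(\mu,x)$ and $E'(\nu,y)$ be the corresponding maps from Step~1. Each of the monomials of $P$, say $k$ in number, is a monomial in $E$ times a monomial in $E'$. Thus
\[
P=\langle U\circ E,\;V\circ E'\rangle
\]
for polynomial maps $U,V$ with values in $\R^k$. On the compact ranges of $E$ and $E'$, the maps $U$ and $V$ are bounded and are uniform limits of MLPs $U_s$ and $V_s$. Therefore $\langle U_s\circ E,V_s\circ E'\rangle\to P$ uniformly. Take $Q=U_s\circ E$ and $K=V_s\circ E'$ with $s$ large.
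\end{proof}

\section{Coupling and Conditional Systems}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:coupling} and~\ref{thm:conditional}]
Let $\pi_{\mu,\nu}$ be $F(\mu,\nu)$ for a coupling system and $\mu\otimes F(\nu|\mu)$ for a conditional system. Apply Lemma~\ref{lem:density} with accuracy $\varepsilon/3$ to obtain $f$ and $\rho_{\mu,\nu}$. Choose $\delta>0$ with $D\delta^{1/(2p)}\le\varepsilon/3$. Lemma~\ref{lem:encoder}, applied to $c=\log f$, gives encoders whose affinity satisfies $\|\alpha_{\mu,\nu}-\log f_{\mu,\nu}\|_\infty<\delta$ for all $(\mu,\nu)$.

Let $\gamma_{\mu,\nu}$ be the joint measure produced by the block, namely $S_{\alpha_{\mu,\nu}}(\mu,\nu)$ in the first case and $\mu\otimes\Softmax_\nu(\alpha_{\mu,\nu})$ in the second. Properties (i) and (ii) of Lemma~\ref{lem:density} supply the hypotheses of Lemma~\ref{lem:norm}. Hence, for every $(\mu,\nu)\in\Omega$,
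\[
W_p(\gamma_{\mu,\nu},\pi_{\mu,\nu})\le W_p(\gamma_{\mu,\nu},\rho_{\mu,\nu})+W_p(\rho_{\mu,\nu},\pi_{\mu,\nu})\le\frac{2\varepsilon}{3}<\varepsilon .\qedhere
\]
\end{proof}

\end{document}
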